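# A Comparison of the Lasserre Relaxations with All Consistent Lift-and-Project Methods of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laurent (2003) proved that the $t$-th Lasserre relaxation $Q_t(K)$ of a polytope $K\subseteq[0,1]^n$ is contained in its $t$-th Sherali-Adams and Lovász-Schrijver relaxations. We extend this inclusion from two constructions to a whole class. We consider all methods that lift $K$ by linear matrix inequalities depending linearly on the valid inequalities of $K$, return closed relaxations, and are consistent with projecting out a variable and with fixing it to $0$. If such a method $\Gamma$ has size $o((n/\log n)^{t+2})$, then $Q_t(K)\subseteq\Gamma(K)$ in every dimension and for every compact convex set $K$ in the cube. The classical relaxations of level $t$ have size $O(n^{t+1})$, and the exponent $t+2$ is best possible. Among the linear methods of the class, the Sherali-Adams relaxation has the same extremal property.

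**Keywords:** $0-1$ polytope, lift-and-project, semidefinite relaxation, extended formulation, stable set polytope.

## 1 Introduction

Let $K\subseteq[0,1]^n$ be a polytope and let $P:=\mathrm{conv}(K\cap\{0,1\}^n)$. A lift-and-project method turns the inequalities of $K$ into a linear or semidefinite system in more variables, whose projection lies between $P$ and $K$. The best known examples are the relaxations $S_t(K)$ of Sherali and Adams (1990), $N^t(K)$ and $N_+^t(K)$ of Lovász and Schrijver (1991), and $Q_t(K)$ of Lasserre (2001). Laurent (2003) proved that

$$Q_t(K)\subseteq S_t(K)\cap N_+^t(K), \tag{1}$$

together with the stronger inclusions $Q_t(K)\subseteq N_+(Q_{t-1}(K))$ and $S_t(K)\subseteq N(S_{t-1}(K))$. Further operators have since been added to the comparison, notably by Gvozdenović, Laurent and Vallentin (2009) and by Au and Tunçel (2016, 2018). These results treat one construction at a time, by inspecting its lifted variables. They leave open whether some other construction of the same size could cut off a point of $Q_t(K)$.

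Questions of this kind have been answered for constraint satisfaction problems, where all $0-1$ points are feasible and the instance enters through the objective function. There, Chan, Lee, Raghavendra and Steurer (2016) showed that a fixed Sherali-Adams level matches the approximation guarantee of any linear relaxation of polynomial size. The analogue for the Lasserre hierarchy was obtained under symmetry assumptions by Lee, Raghavendra, Steurer and Tan (2014) and by Fawzi, Saunderson and Parrilo (2015), and in general by Lee, Raghavendra and Steurer (2015). Exponential lower bounds in this model are due to Kothari and Lin (2026) and to Pelleriti and Pokutta (2026).

The closest result to ours is Theorem 1.8 of Lee, Raghavendra and Steurer (2015). Suppose that a fixed function $f\ge 0$ on a cube is not a sum of squares of polynomials of degree at most $a$. Then a semidefinite program certifying $f\ge0$ for all placements of its variables among $n$ variables has size $\Omega((n/\log n)^{a/2})$. This does not contain (1). It does not treat the lifting of constraints, and for $a=t+1$ it reaches only about the square root of the size of $N_+^t$.

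We prove a comparison theorem that does contain (1). It applies to every method $\Gamma$ whose matrix inequalities depend linearly on the valid inequalities of $K$ and which is *consistent*. This means that $\Gamma$ returns closed relaxations and is compatible with projecting out a variable and with fixing a variable to $0$. If $\Gamma$ has size $o((n/\log n)^{t+2})$ in dimension $n$, then

$$Q_t(K)\subseteq\Gamma(K)\quad\text{for all } n \text{ and all compact convex sets } K\subseteq[0,1]^n. \tag{2}$$

The lifted variables need not represent polynomials of low degree, the lift need not be symmetric, and its coefficients are arbitrary real numbers. Although the assumption on the size is asymptotic, the conclusion is exact in each dimension. The operators $S_t$, $N_+^t$ and $Q_t$ are consistent and have size $O(n^{t+1})$. Hence (2) implies (1), with almost a factor $n$ to spare, and it characterizes $Q_t$ as the tightest method in its class.

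Section 2 defines the class and checks that it contains the classical hierarchies. Section 3 gives an estimate for matrix-valued functions on the cube, based on the random placement idea of Chan et al. (2016) and Lee, Raghavendra and Steurer (2015). In Section 4 we prove (2) and its analogue for linear methods. We also show there that no consistent method using polynomially many membership constraints refines $Q_1$. Section 5 shows that the exponent $t+2$ cannot be increased and that compatibility with projections cannot be dropped. Section 6 gives an application to the stable set polytope.

## 2 Lift-and-project methods

Throughout, $K$ is a compact convex subset of $[0,1]^n$, possibly empty. We identify an affine function $g(x)=g_0+\sum_i g_ix_i$ with its vector of coefficients, and we let $K^*$ be the set of affine functions that are nonnegative on $K$. Then $K^*$ and

$$\tilde K:=\{0\}\cup\Big\{\lambda\tbinom1x \;\Big|\; x\in K,\ \lambda\ge0\Big\}$$

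are closed convex cones, dual to each other. The $2n$ functions $x_i$ and $1-x_i$ are the *bound factors*. A *$t$-product* is a product of at most $t$ bound factors, the empty product being $1$.

### 2.1 Schemes and consistent methods

**Definition 1.** A *scheme* in dimension $n$ consists of a finite-dimensional real vector space $\mathcal U$ and linear maps $\pi,A,B_0,\dots,B_n$ on $\mathcal U$. Here $\pi(u)\in\mathbb R^{n+1}$, $A(u)$ is a symmetric matrix of order $p$, and the $B_i(u)$ are symmetric matrices of order $q$. Setting $B_g:=\sum_{i=0}^n g_iB_i$, the scheme assigns to $K$ the convex set

$$\Gamma(K):=\Big\{x \;\Big|\; \tbinom1x=\pi(u)\text{ for some }u\in\mathcal U\text{ with }A(u)\succeq0,\ B_g(u)\succeq0\ \ \forall g\in K^*\Big\}. \tag{3}$$

Its *size* is $\sigma:=p+2nq$. The scheme is *scalar* if all matrices $B_i(u)$ are diagonal, and *linear* if the matrices $A(u)$ are diagonal too.

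When $K$ is a polytope, Farkas' lemma shows that it suffices to impose $B_g(u)\succeq0$ for the bound factors and the defining inequalities of $K$. Thus $\sigma$ is the total order of the matrix inequalities when $K$ is the cube. Variables and linear equations are not counted. In a scalar scheme, the conditions involving $K$ say that $q$ vectors, depending linearly on $u$, belong to $\tilde K$. Note that $\Gamma(K)$ is monotone in $K$.

For $L\subseteq\mathbb R^n$, let $\mathrm{pr}_i(L)\subseteq \mathbb R^{n-1}$ be obtained by deleting the $i$-th coordinate, and set $\mathrm{fix}_i(L):=\mathrm{pr}_i(L\cap\{x\mid x_i=0\})$.

**Definition 2.** A *method* $\Gamma$ consists of one scheme, of size $\sigma(n)$, in each dimension $n\ge1$. It is scalar or linear if all its schemes are. It is *consistent* if the following hold for all $n$ and $K$.

- (C1) $\Gamma(K)$ is closed and $K\cap\{0,1\}^n\subseteq\Gamma(K)\subseteq K$.
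- (C2) $\mathrm{pr}_i(\Gamma(K))\subseteq\Gamma(\mathrm{pr}_i(K))$ for all $i$, if $n\geq 2$.
- (C3) $\mathrm{fix}_i(\Gamma(K))\subseteq\Gamma(\mathrm{fix}_i(K))$ for all $i$, if $n\geq 2$.

By monotonicity, (C2) says that adding a variable which occurs in no constraint does not weaken the relaxation. Given (C2), condition (C3) follows from the familiar property of commuting with intersection by faces of the cube; see Cook and Dash (2001) and Cornuéjols and Patil (2026). That property is also among the axioms of Pokutta and Schulz (2010) for cutting plane procedures.

### 2.2 The classical hierarchies

Let $M(K)$ be the set of symmetric matrices $Y$, indexed by $0,\dots,n$, with $Y_{jj}=Y_{0j}$ and $Ye_j,\,Y(e_0-e_j)\in\tilde K$ for $j=1,\dots,n$. Then $N(K)$ consists of the points $x$ with $\binom1x=Ye_0$ for some $Y\in M(K)$. For $N_+(K)$ one also requires $Y\succeq0$. The iterates are denoted by $N^t$ and $N_+^t$.

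We describe the other hierarchies by signed densities. The symbol $\mathbb E$ denotes the average over the vertices of the cube under consideration, and the degree of a function on these vertices is that of its multilinear representation. Define the following cones of functions $D:\{0,1\}^n\to\mathbb R$:

$$\mathcal Q_t:=\{D\mid \mathbb E[Df^2]\ge0\text{ whenever }\deg f\le t\},\qquad \mathcal S_t:=\{D\mid \mathbb E[Df]\ge0\text{ for all $t$-products }f\}.$$

Both cones decrease with $t$ and contain the nonnegative functions. Moreover $\mathcal Q_t\subseteq\mathcal S_t$, since a $t$-product equals its square. For a pair of cones $(\mathcal A,\mathcal B)$, consider the set

$$\{\mathbb E[Dx]\mid \mathbb E D=1,\ D\in\mathcal A,\ gD\in\mathcal B\ \ \forall g\in K^*\}. \tag{4}$$

For $t\ge 0$ we denote it by $Q_t(K)$, $S_t^+(K)$ and $S_t(K)$ when, respectively,

$$(\mathcal A,\mathcal B)=(\mathcal Q_{t+1},\mathcal Q_t),\qquad(\mathcal Q_{t+1},\mathcal S_t),\qquad(\mathcal S_{t+1},\mathcal S_t). \tag{5}$$

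The moments $y_I:=\mathbb E[D\prod_{i\in I}x_i]$ determine $D$ and can be prescribed arbitrarily. The condition $D\in\mathcal Q_t$ says that the moment matrix $(y_{I\cup I'})_{|I|,|I'|\le t}$ is positive semidefinite. For a bound factor $g$, the condition $gD\in\mathcal B$ follows from $D\in\mathcal A$. Hence, for polytopes, $Q_t(K)$ and $S_t(K)$ are the relaxations of Laurent (2003), with the same indexing. The operator $S_t^+$ is a variant of the operator $\mathrm{SA}_+$ of Au and Tunçel (2016).

**Lemma 3.** *For fixed $t$, the operators $Q_t$, $S_t^+$, $S_t$ ($t\ge0$) and $N_+^t$, $N^t$ ($t\ge1$) are consistent methods of size $O(n^{t+1})$. The methods $S_t^+$ and $N_+^t$ are scalar, and $S_t$ and $N^t$ are linear.*

PROOF. Consider first the sets (4). Take $u:=D$ and $\pi(D):=\mathbb E[D\binom1x]$. Membership in $\mathcal Q_a$ or $\mathcal S_a$ is a matrix inequality of order $O(n^a)$, diagonal in the second case. Thus $p=O(n^{t+1})$ and $q=O(n^t)$.

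The two inclusions in (C1) follow by taking for $D$ a point mass and by testing with $f=1$. For feasible $D$ we have $0\le y_I\le1$ when $|I|\le t+1$. If $\mathcal A=\mathcal Q_{t+1}$, the Cauchy-Schwarz inequality also gives $|y_I|\le1$ when $|I|\le2t+2$. No other moments occur in (4), so (4) is the projection of a compact set. For (C2), average $D$ over the variable $x_i$.

For (C3), suppose that $\mathbb E[Dx_i]=0$. Since $D\in\mathcal S_{t+1}$, we have $0\le\mathbb E[Dx_if]\le\mathbb E[Dx_i]=0$ for every $t$-product $f$. If $D\in\mathcal Q_{t+1}$, the form $f\mapsto\mathbb E[Dx_if^2]$ on polynomials of degree at most $t$ is positive semidefinite and vanishes on the monomials, so it is zero. In all three cases, $-x_iD\in\mathcal B$. Let $g\in\mathrm{fix}_i(K)^*$ and $\epsilon>0$. By compactness, $g+\epsilon+\lambda x_i\in K^*$ for large $\lambda$. Hence $(g+\epsilon)D\in\mathcal B$, and $gD\in\mathcal B$ in the limit. Averaging $D$ over $x_i$ gives (C3).

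Now consider $N$ and $N_+$. For (C1), use the matrices $\binom1x\binom1x^\top$, the identity $Ye_0=Ye_1+Y(e_0-e_1)$, and the compactness of $M(K)\cap\{Y_{00}=1\}$. For (C2), delete row and column $i$ of $Y$. If $Y_{0i}=0$, then $Ye_i\in\tilde K$ forces row and column $i$ to vanish, and the same deletion gives (C3). These properties pass to the iterates by monotonicity.

Finally, unfolding the recursion for $N_+^t$ gives one matrix $Y$ at each inner node of the $2n$-ary tree of depth $t$. These matrices are linked by linear equations, and each leaf carries one vector that must lie in $\tilde K$. This is a scalar scheme with $p=O(n^t)$ and $q=(2n)^t$. For $N^t$ take $A=0$. ∎

## 3 Preliminary results

In this section $X$ is a function on $\{0,1\}^d$ whose values are positive semidefinite matrices of order $r$. We first show that, after a small change of weights, no value of $X$ is much larger than the average. This is a version of the outlier removal lemma of learning theory (cf. Dunagan and Vempala 2004).

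**Lemma 4.** *For every $R\ge1$ there exists $\theta:\{0,1\}^d\to[0,1]$ such that $\mathbb E[1-\theta]\le r/R$ and $\theta(x)X(x)\preceq R\,\mathbb E[\theta X]$ for all $x$.*

PROOF. Fix $\gamma>0$ and write $\Lambda:=\gamma\,\mathrm{Id}+\mathbb E[\theta X]$. The functions $\theta$ with values in $[0,1]$ that satisfy $\theta(x)X(x)\preceq R\Lambda$ for all $x$ form a nonempty compact set. Choose one maximizing $\mathbb E\theta$.

If $\theta(x)<1$, then $R\Lambda-\theta(x)X(x)$ is singular. Otherwise we could increase $\theta(x)$ slightly, which only relaxes the constraints at the other points. Therefore $\mathrm{tr}(\Lambda^{-1}\theta(x)X(x))\ge R$ at every such $x$. This trace is nonnegative everywhere and its average is at most $r$. Hence $\mathbb E[1-\theta]\le r/R$. Now let $\gamma\to0$ and take a limit point of the functions $\theta$. ∎

Fix integers $a\ge0$ and $1\le m\le d$. Let $\mathcal C$ be the cone $\mathcal Q_a$ of functions on $\{0,1\}^m$. If all values of $X$ are diagonal, we also allow $\mathcal C=\mathcal S_a$. For an $m$-subset $J$ of $\{1,\dots,d\}$, let $x_J$ list the coordinates of $x$ in $J$ in increasing order of index. Let $\varepsilon(J)$ be the least $\varepsilon\ge0$ such that

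$$\mathbb E[C(x_J)X(x)]\succeq-\varepsilon\,\mathbb EX\quad\text{for all }C\in\mathcal C\text{ with }|C|\le1. \tag{6}$$

We write $\mathrm{avg}_J$ for the average over all $m$-subsets and set $\bar\varepsilon:=\mathrm{avg}_J\,\varepsilon(J)$.

The next proof takes two ideas from Lee, Raghavendra and Steurer (2015). The tests for all $J$ are merged into one matrix polynomial of low degree, and a random $J$ meets the variables of a monomial of low degree in few elements. A bound on a high moment replaces their entropy argument.

**Proposition 5.** *Suppose that $X(x)\preceq R\,\mathbb EX$ for all $x$, where $R\geq 1$. For an integer $k\ge1$, set $\beta:=(2km^2/d)^{a+1}$ and $\delta:=2\sqrt{r\beta}$. Then*

$$1+\bar\varepsilon/2\le(rR)^{1/(2k)}(1+\delta).$$

PROOF. We may assume that $X\neq 0$. Restricting to the range of $\mathbb EX$ and conjugating by $(\mathbb EX)^{-1/2}$, we may also assume that $\mathbb EX=\mathrm{Id}$. This preserves diagonality and does not increase $r$. Since $\varepsilon(J)\le1$, we may assume that $\delta\le1$.

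For each $J$, choose $C_J\in\mathcal C$ with $|C_J|\le1$ and a unit vector $v_J$ such that $\mathbb E[C_J\,v_J^\top Xv_J]=-\varepsilon(J)$. Here and below $C_J$ is evaluated at $x_J$. If $\mathcal C=\mathcal S_a$, the matrices are diagonal and we take for $v_J$ a coordinate vector. Define

$$T:=\tfrac1r\mathrm{Id}+\mathrm{avg}_J\,v_Jv_J^\top,\qquad F(x):=\mathrm{avg}_J\,C_J\,v_Jv_J^\top,\qquad H(x):=T^{-1/2}(T-F(x))T^{-1/2}.$$

Then $\mathrm{tr}\,T=2$, $H(x)\succeq0$, and the entries of $H$ have degree at most $m$. We claim that

$$\mathbb E\,\mathrm{tr}\,H^{2k}\le r(1+\delta)^{2k}. \tag{7}$$

We use the following bound, valid for a fixed set $I$ with $|I|\le2km$ and uniformly random $J$:

$$\Pr(|I\cap J|>a)\le\binom{|I|}{a+1}\Big(\frac md\Big)^{a+1}\le\beta. \tag{8}$$

*Proof of (7) when $\mathcal C=\mathcal Q_a$.* Let $\mathcal W$ be the space of maps $w:\{0,1\}^d\to\mathbb R^r$ of degree at most $km$. For scalar or vector functions write $\|w\|^2:=\mathbb E|w|^2$. Expand $w\in\mathcal W$ as $\sum_Iw_I\chi_I$, where the characters $\chi_I(x):=\prod_{i\in I}(1-2x_i)$ are orthonormal. Write $f_J:=v_J^\top w=f_J'+f_J''$, where $f_J'$ collects the terms with $|I\cap J|\le a$.

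Once the variables outside $J$ are fixed, $f_J'$ has degree at most $a$. Hence $\mathbb E[C_J(f_J')^2]\ge0$. Since $\|f_J'\|\le\|f_J\|$, we obtain

$$\mathbb E[C_Jf_J^2]\ge\mathbb E[C_Jf_J''(f_J+f_J')]\ge-2\|f_J''\|\,\|f_J\|.$$

The definition of $T$ and (8) give

$$\mathrm{avg}_J\|f_J\|^2\le\mathbb E[w^\top Tw],\qquad \mathrm{avg}_J\|f_J''\|^2\le\beta\sum_I|w_I|^2\le r\beta\,\mathbb E[w^\top Tw].$$

By the Cauchy-Schwarz inequality, $\mathbb E[w^\top Fw]\ge-\delta\,\mathbb E[w^\top Tw]$. Replacing $w$ by $T^{-1/2}w$ yields

$$0\le\mathbb E[w^\top Hw]\le(1+\delta)\|w\|^2\quad\text{for all }w\in\mathcal W.$$

Thus multiplication by $H$, followed by orthogonal projection onto $\mathcal W$, is a self-adjoint operator on $\mathcal W$ of norm at most $1+\delta$. For a constant unit vector $v$, the maps $v,Hv,\dots,H^kv$ all lie in $\mathcal W$, so the projection does not alter them. Hence $\|H^kv\|^2\le(1+\delta)^{2k}$. Summing over an orthonormal basis gives (7).

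*Proof of (7) when $\mathcal C=\mathcal S_a$.* Now $T$, $F$ and $H$ are diagonal. Since $1-C_J\ge0$, a diagonal entry $h$ of $H$ is a nonnegative combination of $m$-products. Let $f$ be a $2km$-product with set of variables $I$. We have $\mathbb E[C_Jf]\ge0$ if $|I\cap J|\le a$, and $\mathbb E[C_Jf]\ge-\mathbb Ef$ in any case. From (8) and $T\succeq\frac1r\mathrm{Id}$ we get

$$\mathbb E[hf]\le(1+r\beta)\,\mathbb Ef\le(1+\delta)\,\mathbb Ef.$$

For $j<2k$, the power $h^j$ is a nonnegative combination of such products $f$. Therefore $\mathbb Eh^{j+1}\le(1+\delta)\,\mathbb Eh^j$, and (7) follows.

*Conclusion.* Set $\rho(x):=\frac12T^{1/2}X(x)T^{1/2}$. Then

$$0\preceq\rho(x)\preceq R\,\mathrm{Id},\qquad\mathbb E\,\mathrm{tr}\,\rho=1,\qquad\mathbb E\,\mathrm{tr}(H\rho)=1-\tfrac12\mathbb E\,\mathrm{tr}(FX)=1+\bar\varepsilon/2.$$

For each $x$ take an orthonormal eigenbasis of $H(x)$, and give the eigenvalue belonging to the basis vector $v$ the weight $2^{-d}v^\top\rho(x)v$. These weights form a probability distribution. Jensen's inequality and (7) give

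$$(1+\bar\varepsilon/2)^{2k}\le\mathbb E\,\mathrm{tr}(H^{2k}\rho)\le R\,\mathbb E\,\mathrm{tr}\,H^{2k}\le rR(1+\delta)^{2k}.\qquad∎$$

**Corollary 6.** *Fix $a$, $m$ and $c>0$. Consider a sequence of functions $X$ with $d\to\infty$, $r=o((d/\log d)^{a+1})$ and $X(x)\preceq d^{c}\,\mathbb EX$ for all $x$. Then $\bar\varepsilon\to0$.*

PROOF. Take $k:=\lceil\lambda\log d\rceil$ with $\lambda>0$ fixed. Then $\delta\to0$, so $\limsup(1+\bar\varepsilon/2)\le\exp\big(\frac{a+1+c}{2\lambda}\big)$. Let $\lambda\to\infty$. ∎

## 4 Comparing the Lasserre relaxation with an arbitrary consistent method

**Theorem 7.** *Let $t\ge0$ be an integer and let $\Gamma$ be a consistent method whose size satisfies*

$$\liminf_{n\to\infty}\ \sigma(n)\Big(\frac{\log n}{n}\Big)^{t+2}=0. \tag{9}$$

*Then, for every $n$ and every compact convex set $K\subseteq[0,1]^n$:*

(i) $Q_t(K)\subseteq\Gamma(K)$;

(ii) $S_t^+(K)\subseteq\Gamma(K)$ *if $\Gamma$ is scalar;*

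(iii) $S_t(K)\subseteq\Gamma(K)$ *if $\Gamma$ is linear.*

By Lemma 3, in each case the operator on the left satisfies the assumptions made on $\Gamma$. It is therefore the tightest operator that does so.

We prove the three assertions together. Let $\Gamma$ be as in (i), (ii) or (iii), and let $(\mathcal A,\mathcal B)$ be the corresponding pair in (5). We begin with densities that satisfy their constraints with a margin. This step uses (C1) and (C2) only.

**Lemma 8.** *Let $G$ be a bounded set of affine functions on $\mathbb R^m$ and let $L:=\{x\in[0,1]^m\mid g(x)\ge0\ \forall g\in G\}$. Suppose that $D:\{0,1\}^m\to\mathbb R$ and $\eta>0$ satisfy*

$$\mathbb ED=1,\qquad D-\eta\in\mathcal A,\qquad gD-\eta\in\mathcal B\quad\text{for all }g\in G. \tag{10}$$

*Then $\mathbb E[Dx]\in\Gamma(L)$.*

PROOF. Let $d\to\infty$ along a sequence with $\sigma(d)=o((d/\log d)^{t+2})$, and consider the scheme of $\Gamma$ in dimension $d$.

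For $x\in\{0,1\}^d$, condition (C1) gives $x\in\Gamma(\{x\})$. Let $u(x)\in\mathcal U$ be a witness in (3) and set $Z(x):=B_0(u(x))$. The cone $\{x\}^*$ contains the constant $1$, as well as $\pm(g-g(x))$ for every affine function $g$. Hence

$$\pi(u(x))=\tbinom1x,\qquad A(u(x))\succeq0,\qquad Z(x)\succeq0,\qquad B_g(u(x))=g(x)Z(x)\ \text{ for all } g. \tag{11}$$

Let $X(x)$ be the block diagonal matrix whose blocks are $A(u(x))$ and the $2d$ matrices $b(x)Z(x)$, where $b$ runs over the bound factors. It is positive semidefinite of order $\sigma(d)$. Apply Lemma 4 to $X$ with $R:=d^{t+3}$. For large $d$ we obtain $\theta$ with

$$\mathbb E[1-\theta]\le1/d,\qquad\theta X\preceq R\,\mathbb E[\theta X],\qquad\theta Z\preceq R\,\mathbb E[\theta Z].$$

The last inequality follows by adding the blocks of $x_1$ and $1-x_1$.

The order of $Z$ is at most $\sigma(d)/(2d)=o((d/\log d)^{t+1})$. So Corollary 6 applies to $\theta X$ with $a=t+1$ and $\mathcal C=\mathcal A$, and to $\theta Z$ with $a=t$ and $\mathcal C=\mathcal B$. The required diagonality holds, since $Z$ is diagonal in cases (ii) and (iii) and $X$ is diagonal in case (iii). Averaging the sum of the two errors, we find one $m$-set $J=J(d)$ for which (6) holds for both $\theta X$ and $\theta Z$, with an error $\varepsilon_d\to0$.

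Define

$$u:=\mathbb E[D(x_J)\,\theta(x)\,u(x)]\in\mathcal U. \tag{12}$$

Let $\kappa$ be a common bound for $|D|$, $|D-\eta|$ and all $|gD-\eta|$ with $g\in G$. It does not depend on $d$, so $\kappa\varepsilon_d\le\eta$ for large $d$. By (10) and (6),

$$\mathbb E[D(x_J)\theta X]=\eta\,\mathbb E[\theta X]+\mathbb E[(D(x_J)-\eta)\theta X]\succeq(\eta-\kappa\varepsilon_d)\,\mathbb E[\theta X]\succeq0.$$

In the same way, $\mathbb E[g(x_J)D(x_J)\theta Z]\succeq0$ for all $g\in G$. In view of (11), this means that $A(u)\succeq0$ and that $B_h(u)\succeq0$ whenever $h$ is a bound factor or $h(x)=g(x_J)$ with $g\in G$.

Set $L_J:=\{x\in[0,1]^d\mid x_J\in L\}$. The dual cone of the set of these functions $h$ is $\tilde L_J$, so they generate $L_J^*$ as a closed convex cone. Hence $B_h(u)\succeq0$ for all $h\in L_J^*$.

Finally, $\pi(u)$ differs from $\mathbb E[D(x_J)\binom1x]$ by at most $\kappa/d$ in each coordinate. In particular its $0$-th coordinate tends to $1$. Dividing $u$ by this coordinate, we obtain a point of $\Gamma(L_J)$ whose restriction to $J$ tends to $\mathbb E[Dx]\in\mathbb R^m$. By $d-m$ applications of (C2), this restriction lies in $\Gamma(L)$. The set $\Gamma(L)$ is closed and does not depend on $d$, which proves the lemma. ∎

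A margin as in (10) need not exist, for instance when the constraints force $x_1x_2=0$. We create one by realizing $K$ as a face of a set with $t+2$ more variables.

PROOF OF THEOREM 7. Let $D$ be feasible in (4). Add variables $z=(z_1,\dots,z_{t+2})$, set $m:=n+t+2$, and let $G$ consist of the functions

$$\hat g(x,z):=g(x)+2\sum_jz_j,\qquad\text{where }g\in K^*\text{ and }|g|\le1\text{ on }[0,1]^n.$$

The set $L$ of Lemma 8 then satisfies $L\cap\{z=0\}=K\times\{0\}$. On $\{0,1\}^m$, let $\phi:=1-\prod_j(1-z_j)$ be the indicator of $z\ne0$, and define

$$D_0:=2^{t+2}(1-\phi)\,D(x),\qquad D_1:=\frac{\phi}{1-2^{-t-2}}.$$

Both functions have average $1$. For any function $f$ we have $\mathbb E[D_0f]=\mathbb E[D(x)f(x,0)]$. Hence $D_0\in\mathcal A$ and $\hat gD_0\in\mathcal B$ for all $\hat g\in G$.

Suppose that $\deg f\le t+1$ and $\phi f=0$. For fixed $x$, the function $f(x,\cdot)$ is then a multiple of $\prod_j(1-z_j)$, which has degree $t+2$. So $f=0$. Thus the form $\mathbb E[\phi f^2]$ is positive definite on polynomials of degree at most $t+1$, and there is $c>0$ with

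$$\phi-c\in\mathcal Q_{t+1}\subseteq\mathcal A\cap\mathcal B.$$

Since $\hat g\ge1$ at the vertices with $z\neq0$, we have $D_1\ge\phi$ and $\hat gD_1\ge\phi$. Therefore $D_1-c\in\mathcal A$ and $\hat gD_1-c\in\mathcal B$.

It follows that, for $0<\lambda<1$, the function $D_\lambda:=(1-\lambda)D_0+\lambda D_1$ satisfies (10) with $\eta=\lambda c$. By Lemma 8, $\mathbb E[D_\lambda\cdot(x,z)]\in\Gamma(L)$. Letting $\lambda\to0$ gives $(\mathbb E[Dx],0)\in\Gamma(L)$, as $\Gamma(L)$ is closed. Applying (C3) to the $t+2$ new coordinates yields $\mathbb E[Dx]\in\Gamma(K)$. ∎

**Corollary 9.** *Let $\Gamma$ be a consistent method satisfying (9) and let $s\ge0$. Then $Q_{s+t}(K)\subseteq\Gamma(Q_s(K))$. If $\Gamma$ is linear, then also $S_{s+t}(K)\subseteq\Gamma(S_s(K))$.*

PROOF. Let $D$ be feasible for $Q_{s+t}(K)$, let $\deg f\le t$, and set $D':=f^2D$. Then $D'\in\mathcal Q_{s+1}$ and $gD'\in\mathcal Q_s$ for all $g\in K^*$. Hence $\mathbb E[D'\binom1x]\in\widetilde{Q_s(K)}$. (If $\mathbb ED'=0$, this vector is zero, because $0\le\mathbb E[D'x_i]\le\mathbb ED'$.) Thus $\mathbb E[hDf^2]\ge0$ for all $h\in Q_s(K)^*$, which shows that $Q_{s+t}(K)\subseteq Q_t(Q_s(K))$. Now apply Theorem 7 to the compact convex set $Q_s(K)$. For the second assertion, replace $f^2$ by a $t$-product. ∎

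Taking $\Gamma=S_t$ and $\Gamma=N_+^t$ in Theorem 7 gives (1). Taking $t=1$ and $\Gamma=N$ or $\Gamma=N_+$ in Corollary 9 gives Theorems 12 and 14 of Laurent (2003).

**An algorithmic consequence.** Laurent (2003) observes that a separation oracle for $K$ suffices for optimizing over $S_t(K)$ and $N_+^t(K)$, whereas the program for $Q_t(K)$ has one matrix inequality for each inequality of $K$. In our terms, the first two methods are scalar. The next result shows that no consistent scalar method with polynomially many membership constraints can replace even $Q_1$, however large its other constraints are.

**Proposition 10.** *Let $\Gamma$ be a consistent scalar method with $q(n)=O(n^t)$ for an integer $t\ge1$, and with $p(n)$ arbitrary. For $n>t^2$, set $K:=\{x\in[0,1]^n\mid\sum_i|2x_i-1|\le t\}$. Then $Q_1(K)=\emptyset$, while $(\frac12,\dots,\frac12)\in\Gamma(K)$.*

PROOF. The feasible densities for $Q_1(K)$ form a convex set, invariant under the maps $x_i\mapsto1-x_i$. If this set is nonempty, it contains $D=1$. However, for $\ell:=\sum_i(2x_i-1)$ we have $t-\ell\in K^*$ and

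$$\mathbb E[(t-\ell)(\sqrt n+\ell)^2]=2n(t-\sqrt n)<0.$$

Hence $Q_1(K)=\emptyset$.

For a nonzero $t$-product $f$, the point $\mathbb E[fx]/\mathbb Ef$ has at most $t$ coordinates different from $\frac12$, so it lies in $K$. Thus $D=1$ is feasible for $S_t^+(K)$. Apply the proof of Theorem 7(ii) to this density. The functions $D_\lambda$ are now nonnegative, so the vector (12) is a nonnegative combination of the vectors $u(x)$, and $A(u)\succeq0$ holds automatically. We may therefore omit the block $A(u(x))$ from $X(x)$. The remaining matrix has order $2d\,q(d)=O(d^{t+1})$, and the proof goes through with this number in place of $\sigma(d)$. ∎

## 5 The assumptions on size and consistency

**Example 11.** *The exponent in (9) is best possible.* We use the cropped cube, whose Lasserre rank for shallow cuts was determined by Kurpisz, Leppänen and Mastrolilli (2017); see also Au and Tunçel (2018). Let $n=t+1$, $\alpha>0$ and

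$$K:=\{x\in[0,1]^n\mid\|x-v\|_1\ge\alpha\ \text{ for all }v\in\{0,1\}^n\}.$$

Each of these constraints is linear on the cube. Since $P=\emptyset$ and $N^n(K)=P$ (Lovász and Schrijver 1991), we have $N^{t+1}(K)=\emptyset$. On the other hand, a nonzero function $f$ of degree at most $n-1$ is not supported on a single vertex, so $\mathbb E[\|x-v\|_1f^2]>0$ for every $v$. For small $\alpha$, the density $D=1$ is therefore feasible for $Q_t(K)$. Thus $Q_t(K)\not\subseteq N^{t+1}(K)$, although $N^{t+1}$ is a consistent linear method of size $O(n^{t+2})$.

**Example 12.** *Condition (C2) cannot be omitted.* Let

$$\Gamma(K):=\mathrm{conv}\Big(\bigcup_{j=0}^n\Big\{x\in K\;\Big|\;\sum_ix_i=j\Big\}\Big).$$

This is a linear method with $q=n+1$, since $\binom1x$ is required to be a sum of $n+1$ vectors of $\tilde K$, each satisfying one linear equation. It has size $O(n^2)$ and satisfies (C1) and (C3). For $K=\{x\in[0,1]^n\mid\sum_ix_i\ge\alpha\}$ with $0<\alpha<1$, we have $\Gamma(K)=P$. Cheung (2007) showed that $Q_{n-1}(K)\ne P$ for a suitable $\alpha=\alpha(n)$. Hence no fixed Lasserre level refines $\Gamma$.

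**Remark 13.** We do not know whether (9) can be weakened to $\sigma(n)=o(n^{t+2})$, or whether (C3) can be omitted. Definition 1 lifts the valid inequalities one at a time and linearly. Theorem 7 therefore makes no claim about Gomory-Chvátal cuts, or about the operator $N_+(K,K)$ of Lovász and Schrijver, which multiplies two arbitrary constraints.

## 6 Application to the stable set polytope

By Theorem 7, a lower bound on the Lasserre or Sherali-Adams rank of one fixed polytope gives a lower bound on the size of every consistent method, or consistent linear method, that finds its integer hull. We illustrate this with the clique inequalities. For $k\ge3$, let

$$\mathrm{FR}_k:=\{x\in[0,1]^k\mid x_i+x_j\le1\text{ for all }i\ne j\}$$

be the fractional stable set polytope of the complete graph on $k$ nodes.

**Proposition 14.** *Fix $k\ge3$. If $\Gamma$ is a consistent linear method and $\sum_ix_i\le1$ is valid for $\Gamma(\mathrm{FR}_k)$, then $\sigma(n)=\Omega((n/\log n)^{k-1})$.*

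PROOF. Otherwise (9) holds with $t=k-3$. The point $\frac1{t+2}(1,\dots,1)$ belongs to $S_t(\mathrm{FR}_k)$ (Laurent 2003, Section 6.1; for $t=0$ note that $S_0(K)=K$). By Theorem 7(iii) it belongs to $\Gamma(\mathrm{FR}_k)$. Its coordinates sum to $k/(k-1)>1$, a contradiction. ∎

Lovász and Schrijver (1991) showed that the clique inequality is valid for both $N^{k-2}(\mathrm{FR}_k)$ and $N_+(\mathrm{FR}_k)$. The first fact shows that the exponent $k-1$ is exact. The second shows that no consistent linear method of polynomial size refines $N_+$. Together with Proposition 10, this separates the three classes of Theorem 7: among consistent methods of polynomial size, the linear ones are strictly weaker than the scalar ones, and these are strictly weaker than the general ones.

## References

Au, Y.H., Tunçel, L. 2016. A comprehensive analysis of polyhedral lift-and-project methods. *SIAM Journal on Discrete Mathematics* **30** 411–451.

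Au, Y.H., Tunçel, L. 2018. Elementary polytopes with high lift-and-project ranks for strong positive semidefinite operators. *Discrete Optimization* **27** 103–129.

Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D. 2016. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* **63**, Article 34.

Cheung, K.K.H. 2007. Computation of the Lasserre ranks of some polytopes. *Mathematics of Operations Research* **32** 88–94.

Cook, W., Dash, S. 2001. On the matrix-cut rank of polyhedra. *Mathematics of Operations Research* **26** 19–30.

Cornuéjols, G., Patil, V. 2026. A hereditary property of cutting plane procedures. arXiv:2609.02038.

Dunagan, J., Vempala, S. 2004. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* **68** 335–373.

Fawzi, H., Saunderson, J., Parrilo, P.A. 2015. Equivariant semidefinite lifts and sum-of-squares hierarchies. *SIAM Journal on Optimization* **25** 2212–2243.

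Gvozdenović, N., Laurent, M., Vallentin, F. 2009. Block-diagonal semidefinite programming hierarchies for 0/1 programming. *Operations Research Letters* **37** 27–31.

Kothari, P.K., Lin, A.D. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kurpisz, A., Leppänen, S., Mastrolilli, M. 2017. On the hardest problem formulations for the 0/1 Lasserre hierarchy. *Mathematics of Operations Research* **42** 135–143.

Lasserre, J.B. 2001. An explicit exact SDP relaxation for nonlinear $0-1$ programs. IPCO 2001, *Lecture Notes in Computer Science* **2081** 293–303.

Laurent, M. 2003. A comparison of the Sherali-Adams, Lovász-Schrijver and Lasserre relaxations for $0-1$ programming. *Mathematics of Operations Research* **28** 470–496.

Lee, J.R., Raghavendra, P., Steurer, D. 2015. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of the 47th ACM Symposium on Theory of Computing* 567–576. Full version: arXiv:1411.6317.

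Lee, J.R., Raghavendra, P., Steurer, D., Tan, N. 2014. On the power of symmetric LP and SDP relaxations. *Proceedings of the 29th IEEE Conference on Computational Complexity* 13–21.

Lovász, L., Schrijver, A. 1991. Cones of matrices and set-functions and $0-1$ optimization. *SIAM Journal on Optimization* **1** 166–190.

Pelleriti, N., Pokutta, S. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Pokutta, S., Schulz, A.S. 2010. On the rank of cutting-plane proof systems. IPCO 2010, *Lecture Notes in Computer Science* **6080** 450–463.

Sherali, H.D., Adams, W.P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3** 411–430.
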